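\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title{Nonlinear Production--Consumption Equilibrium\\ by Least Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

R.~A.~Polyak proved that continuous, strongly monotone production, consumption and factor operators determine exactly one nonlinear production--consumption equilibrium (NPCE). We give a short proof of this theorem with no additional assumption.

The NPCE is obtained as the minimizer of one explicit least squares functional on a cube. No fixed point theorem, minimax theorem or induction on the dimension is involved.

The scalar inequality used in the proof also gives Polyak's convergence, rate and complexity theorems for the extra pseudo-gradient (EPG) method, with a wider range of step lengths and a smaller ratio.

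\section{Introduction}

The NPCE was introduced in \cite{Polyak} to join linear programming (LP) with Leontief's input-output model, letting costs, demand and resources react to output and prices. The basic result there is existence and uniqueness of the NPCE (Theorem~2). The principal algorithmic result is the linear rate of the EPG method (Theorem~5). We prove both.

After a reformulation, the first is a case of Karamardian's theorem on complementarity problems \cite{Karamardian}. Such results are usually derived from Brouwer's or Kakutani's theorem, as in \cite{HS,Polyak}. The short argument by Banach's contraction principle requires a Lipschitz condition, so it does not give the full statement.

Proofs without fixed points are also known. Minty's approach \cite{Minty1,Minty2} passes to an infinite system of linear inequalities. Its finite subsystems are solved by a minimax, separation or convex KKM argument (see \cite{Lassonde}), and compactness then gives a common solution. John \cite{John}, following Wald, argues by induction. Ghoussoub \cite{Ghoussoub} uses convex duality. Crouzeix \cite{Crouzeix} gave an elementary proof for monotone variational inequalities (VI) on compact sets.

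We keep Minty's system and his passage to the limit, but solve the whole system at once by minimizing the integral of its squared violations. If the minimum were positive, a step toward the barycenter of the violations would lower it. This replaces the finite subsystems, the theorem needed to solve them and the intersection argument.

Squared positive parts are an old device. Brown and von Neumann \cite{BvN} used them for symmetric games, and Nikaid\^o \cite{Nikaido} developed their idea into a proof of the minimax theorem. These works are the closest in spirit to our Lemma~\ref{lm:ls}; see also \cite{CHP} for theorems of the alternative proved by least squares. We have not seen the argument of Lemma~\ref{lm:ls} given for monotone operators, but we could not consult the full texts of \cite{Crouzeix,John,Nikaido}.

The EPG method is Korpelevich's extragradient method \cite{Korpelevich}, and its linear convergence is known (see \cite{Tseng}). The usual proof adds the variational inequalities of two projections, applies a three-point identity to each, and estimates a cross term (see \cite{Mishchenko,Polyak}). We reach the same classical estimate by expanding one square.

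The model is built from the following data.
\begin{enumerate}
\item An $n\times n$ balance matrix $A$ and an $m\times n$ technological matrix $B$. For us they are arbitrary real matrices.
\item The unit costs $p:\R^n_+\to\R^n$, depending on the output $x$.
\item The consumption $c:\R^n_+\to\R^n$, depending on the prices of goods $\lambda$.
\item The factor supply $r:\R^m_+\to\R^m$, depending on the factor prices $v$.
\end{enumerate}

Norms are Euclidean, and $[a]_+=\max\{a,0\}$ is applied to vectors componentwise. Both proofs rest on the inequality
\begin{equation}\label{eq:key}
[a+b]_+^2\le([a]_++b)^2,\qquad a,b\in\R .
\end{equation}
It holds because either the left side is zero or $0<a+b\le[a]_++b$.

\section{The Equilibrium Problem}

Let $N=2n+m$ and $\Omega=\R^N_+$. A vector $y=(x,\lambda,v)\in\Omega$ is an NPCE if $X=x$ solves the LP
\begin{equation}\label{eq:P}
\min\{\ip{p(x),X}\mid (I-A)X\ge c(\lambda),\ BX\le r(v),\ X\ge0\}
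\end{equation}
and $(\Lambda,V)=(\lambda,v)$ solves its dual
\begin{equation}\label{eq:D}
\max\{\ip{c(\lambda),\Lambda}-\ip{r(v),V}\mid (I-A)^T\Lambda-B^TV\le p(x),\ \Lambda,V\ge0\}.
\end{equation}
Thus the plan and the prices must be optimal for the data that they themselves generate. The unit profits and the excess demands for goods and factors form the pseudo-gradient
\begin{equation}\label{eq:g}
g(y)=\big((I-A)^T\lambda-B^Tv-p(x);\ c(\lambda)-(I-A)x;\ Bx-r(v)\big).
\end{equation}
The terms containing $I-A$ and $B$ form a skew-symmetric linear map of $y$. They therefore cancel in $\ip{g(y),y}$ and in $\ip{g(y)-g(y'),y-y'}$.

\section{Existence and Uniqueness of NPCE}

Following \cite{Polyak}, call $p,c,r$ strongly monotone if there are $\alpha,\beta,\gamma>0$ such that
\begin{equation}\label{eq:sm}
\begin{aligned}
\ip{p(x)-p(x'),x-x'}&\ge\alpha\norm{x-x'}^2,\\
\ip{c(\lambda)-c(\lambda'),\lambda-\lambda'}&\le-\beta\norm{\lambda-\lambda'}^2,\\
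\ip{r(v)-r(v'),v-v'}&\ge\gamma\norm{v-v'}^2
\end{aligned}
\end{equation}
for all $y=(x,\lambda,v)$ and $y'=(x',\lambda',v')$ in $\Omega$. Call them monotone if this holds with $\alpha=\beta=\gamma=0$. With $\delta=\min\{\alpha,\beta,\gamma\}$, the cancellation above turns \eqref{eq:sm} into
\begin{equation}\label{eq:gm}
\ip{g(y)-g(y'),y-y'}\le-\delta\norm{y-y'}^2 .
\end{equation}

We first translate the definition of NPCE, as in \cite[Theorem 1]{Polyak}. Here we use the LP duality theorem: feasible points of two mutually dual LPs are both optimal if and only if their objective values are equal (see \cite{Gale}). It is the only result that we quote, and existence needs only its trivial ``if'' part.

\begin{theorem}\label{th:eq}
A vector $y\in\Omega$ is an NPCE if and only if
\begin{equation}\label{eq:cp}
g(y)\le0,\qquad\ip{g(y),y}=0 .
\end{equation}
In particular, every NPCE $y^*$ satisfies the VI
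\begin{equation}\label{eq:vi}
\ip{g(y^*),z-y^*}\le0\qquad\forall z\in\Omega .
\end{equation}
\end{theorem}

\begin{proof}
The inequality $g(y)\le0$ says that $x$ is feasible in \eqref{eq:P} and $(\lambda,v)$ is feasible in \eqref{eq:D}. The number $\ip{g(y),y}=\ip{c(\lambda),\lambda}-\ip{r(v),v}-\ip{p(x),x}$ is the difference of their objective values.
\end{proof}

Now take a cube $K=[0,R]^N$ with $R>0$, and put
\[
h(y,z)=\ip{g(z),z-y},\qquad\Phi(y)=\int_K[h(y,z)]_+^2\,dz .
\]
If $g$ is continuous, then so is $\Phi$, and $\Phi$ attains its minimum over $K$.

\begin{lemma}\label{lm:ls}
Let $p,c,r$ be continuous and monotone, and let $y$ minimize $\Phi$ over $K$. Then
\begin{equation}\label{eq:minty}
\ip{g(z),z-y}\le0\qquad\forall z\in K .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise the continuous weight $\omega(z)=[h(y,z)]_+$ is not identically zero on $K$. Then $\Phi(y)>0$, and the barycenter $\bar z=\int_K z\,\omega(z)\,dz\big/\!\int_K\omega(z)\,dz$ is a point of $K$. By monotonicity $h(\bar z,z)\le\ip{g(\bar z),z-\bar z}$, so
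\[
\int_K\omega(z)h(\bar z,z)\,dz\le\Big\langle g(\bar z),\int_K\omega(z)(z-\bar z)\,dz\Big\rangle=0 .
\]
Since $\omega(z)h(y,z)=\omega(z)^2$, the function $f(z)=h(\bar z,z)-h(y,z)$ satisfies $\int_K\omega f\le-\Phi(y)$. As $h$ is affine in its first argument, \eqref{eq:key} gives for $0<\tau\le1$
\[
\Phi\big(y+\tau(\bar z-y)\big)\le\int_K(\omega+\tau f)^2\le(1-2\tau)\Phi(y)+\tau^2\int_Kf^2 .
\]
For small $\tau$ this is less than $\Phi(y)$, a contradiction.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{Polyak}}]\label{th:main}
Continuous, strongly monotone operators $p,c,r$ admit exactly one NPCE.
\end{theorem}

\begin{proof}
Take $R>2\norm{g(0)}/\delta$ and let $y$ minimize $\Phi$ over $K$. For $z=y/2$, inequality \eqref{eq:minty} reads $\ip{g(z),z}\ge0$. By \eqref{eq:gm},
\[
\delta\norm{z}^2\le\ip{g(0)-g(z),z}\le\norm{g(0)}\,\norm{z},
\]
so $\norm{y}=2\norm z<R$.

Hence for each coordinate vector $e_i$ we may put $z=y+\tau e_i$ in \eqref{eq:minty} and let $\tau\downarrow0$. This gives $g_i(y)\le0$. If $y_i>0$, then $z=y-\tau e_i$ likewise gives $g_i(y)\ge0$. So \eqref{eq:cp} holds, and $y$ is an NPCE.

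If $y'$ is also an NPCE, then \eqref{eq:gm} and \eqref{eq:vi} give
\[
\delta\norm{y-y'}^2\le\ip{g(y),y'-y}+\ip{g(y'),y-y'}\le0 .\qedhere
\]
\end{proof}

\textbf{Remark 1.} In \cite{Polyak} the values of $p,c,r$ are taken to be nonnegative. For $c$ this cannot hold on all of $\R^n_+$, because \eqref{eq:sm} gives $\ip{c(\lambda),\lambda}\le\ip{c(0),\lambda}-\beta\norm\lambda^2<0$ for large $\lambda$. We have dropped the sign restrictions so that the theorem is not vacuous.

\section{The Extra Pseudo-Gradient Method}

From now on assume that, for some $L>0$,
\begin{equation}\label{eq:lip}
\norm{g(y)-g(y')}\le L\norm{y-y'}\qquad\forall y,y'\in\Omega .
\end{equation}
By \eqref{eq:g}, this holds whenever $p,c,r$ are Lipschitz. Given $y_0\in\Omega$ and a step length $t>0$, the EPG method computes a prediction and a correction:
\[
\hat y_s=[y_s+tg(y_s)]_+,\qquad y_{s+1}=[y_s+tg(\hat y_s)]_+ .
\]
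The next estimate is essentially Korpelevich's. Our contribution is its derivation from \eqref{eq:key}.

\begin{lemma}\label{lm:step}
Let $y^*$ be an NPCE, and let \eqref{eq:gm} hold with some $\delta\ge0$ for $y'=y^*$ and all $y\in\Omega$. Then
\begin{equation}\label{eq:step}
\norm{y_{s+1}-y^*}^2\le\norm{y_s-y^*}^2-(1-t^2L^2)\norm{y_s-\hat y_s}^2-2\delta t\norm{\hat y_s-y^*}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=y_s+tg(y_s)$, $w=y_s+tg(\hat y_s)$ and $e=w-u$. Using \eqref{eq:key} in each coordinate, and then $\ip{u,\hat y_s}=\norm{\hat y_s}^2$, we get
\[
\norm{y_{s+1}}^2\le\norm{\hat y_s+e}^2=2\ip{w,\hat y_s}-\norm{\hat y_s}^2+\norm e^2 .
\]
Since $y_{s+1}\ge w$ and $y^*\ge0$, it follows that
\begin{align*}
\norm{y_{s+1}-y^*}^2&\le2\ip{w,\hat y_s-y^*}-\norm{\hat y_s}^2+\norm{y^*}^2+\norm e^2\\
&=\norm{y_s-y^*}^2-\norm{y_s-\hat y_s}^2+2t\ip{g(\hat y_s),\hat y_s-y^*}+\norm e^2 .
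\end{align*}
Here $\ip{g(\hat y_s),\hat y_s-y^*}\le-\delta\norm{\hat y_s-y^*}^2$ by \eqref{eq:gm} and \eqref{eq:vi}, and $\norm e\le tL\norm{y_s-\hat y_s}$ by \eqref{eq:lip}.
\end{proof}

Convergence now follows in the standard way.

\begin{theorem}[{cf.\ \cite[Theorem 4]{Polyak}}]\label{th:conv}
Let $p,c,r$ be monotone, let \eqref{eq:lip} hold, and suppose that an NPCE exists. For $0<t<1/L$ the sequence $y_s$ converges to an NPCE.
\end{theorem}

\begin{proof}
By \eqref{eq:step} with $\delta=0$, the distance from $y_s$ to each NPCE is nonincreasing, and $\sum_s\norm{y_s-\hat y_s}^2<\infty$. So the sequence has a cluster point $\bar y$, and $\bar y=[\bar y+tg(\bar y)]_+$. Read coordinatewise, this is \eqref{eq:cp}. Thus $\bar y$ is an NPCE, and $\norm{y_s-\bar y}$ decreases to zero.
\end{proof}

\textbf{Remark 2.} Existence is assumed tacitly in \cite[Theorem 4]{Polyak}, and it cannot be omitted. For $n=m=1$, $A=1/2$, $B=1$ and $p=c=r\equiv1$, problem \eqref{eq:P} is infeasible.

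\section{Rate and Complexity of the EPG Method}

As in \cite{Polyak}, strong monotonicity is now needed only at the equilibrium. For the operation count we adopt the convention of that paper: $m<n$, and evaluating $p,c,r$ costs $\mathcal O(n^2)$ operations. One EPG step then also costs $\mathcal O(n^2)$. Let $\varkappa=\delta/L$.

\begin{theorem}[{cf.\ \cite[Theorem 5]{Polyak}}]\label{th:rate}
Let $y^*$ be an NPCE. Assume \eqref{eq:lip}, and assume \eqref{eq:sm} with $\alpha,\beta,\gamma>0$ for $y'=y^*$ and all $y\in\Omega$. Then:
\begin{enumerate}
\item for $0<t<1/L$,
\[
\norm{y_{s+1}-y^*}^2\le\rho(t)\norm{y_s-y^*}^2,\qquad
\rho(t)=1-\Big(\frac1{2\delta t}+\frac1{1-t^2L^2}\Big)^{-1}\in(0,1);
\]
\item for $0<t<(\sqrt2L)^{-1}$ we have $\rho(t)<q(t)<1$, where
\[
q(t)=1-2\delta t+\frac{4\delta^2t^2}{1+2\delta t-2t^2L^2}
\]
is the ratio obtained in \cite{Polyak};
\item for $t=(2L)^{-1}$ we have $\rho=\frac{3+\varkappa}{3+4\varkappa}$ and $q=\frac{1+\varkappa}{1+2\varkappa}$, and $q\le1-\varkappa/2$ when $\varkappa\le1/2$;
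\item with this step length, $\mathcal O(n^2\varkappa^{-1}\ln\epsilon^{-1})$ operations reduce the distance to $y^*$ by a given factor $0<\epsilon\le 1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Put $a=2\delta t>0$ and $b=1-t^2L^2\in(0,1)$. The triangle and Cauchy--Schwarz inequalities give
\[
\norm{y_s-y^*}^2\le(a^{-1}+b^{-1})\big(a\norm{\hat y_s-y^*}^2+b\norm{y_s-\hat y_s}^2\big).
\]
Insert this in \eqref{eq:step}, and note that $a^{-1}+b^{-1}>1$.

2. With $b'=1-2t^2L^2\in(0,b)$ we have $q(t)=1-a+a^2/(a+b')=1-(1/a+1/b')^{-1}$.

3. Substitute $a=\varkappa$, $b=3/4$ and $b'=1/2$.

4. By \eqref{eq:gm} and \eqref{eq:lip} we have $\varkappa\le1$. Hence $\rho\le1-3\varkappa/7$, and $\norm{y_s-y^*}\le\exp(-3\varkappa s/14)\norm{y_0-y^*}$.
\end{proof}

\section{Concluding Remarks}

In general $g$ is not a gradient. Nevertheless, the proof of Theorem~\ref{th:main} shows that the NPCE is the unique minimizer of the convex function $\Phi$ on any sufficiently large cube. Continuity of the operators is enough because $g$ is evaluated only at the variable of integration, while the unknown $y$ enters $h$ affinely.

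The remaining convergence result of \cite{Polyak}, Theorem~3 on the one-projection method $y_{s+1}=[y_s+tg(y_s)]_+$, already has the standard short proof
\[
\norm{y_{s+1}-y^*}^2\le\norm{y_s-y^*+t(g(y_s)-g(y^*))}^2\le(1-2\delta t+t^2L^2)\norm{y_s-y^*}^2,
\]
and we claim no simplification of it.

\begin{thebibliography}{99}

\bibitem{BvN} G.~W.~Brown and J.~von Neumann, Solutions of games by differential equations, in \emph{Contributions to the Theory of Games}, Ann. of Math. Studies 24, Princeton, 1950, 73--79.

\bibitem{CHP} L.~Contesse, J.-B.~Hiriart-Urruty and J.-P.~Penot, Least squares solutions of linear inequality systems: a pedestrian approach, \emph{RAIRO Oper. Res.} 51 (2017).

\bibitem{Crouzeix} J.-P.~Crouzeix, An elementary proof of the existence of solutions of a monotone variational inequality in the finite-dimensional case, \emph{J. Optim. Theory Appl.}, doi:10.1007/s10957-015-0760-6.

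\bibitem{Gale} D.~Gale, \emph{The Theory of Linear Economic Models}, McGraw-Hill, 1960.

\bibitem{Ghoussoub} N.~Ghoussoub, A variational theory for monotone vector fields, arXiv:0804.0230.

\bibitem{HS} P.~Hartman and G.~Stampacchia, On some non-linear elliptic differential-functional equations, \emph{Acta Math.} 115 (1966), 271--310.

\bibitem{John} R.~John, Abraham Wald's equilibrium existence proof reconsidered, \emph{Economic Theory} 13 (1999).

\bibitem{Karamardian} S.~Karamardian, The nonlinear complementarity problem with applications, Part 1, \emph{J. Optim. Theory Appl.} 4 (1969), 87--98.

\bibitem{Korpelevich} G.~M.~Korpelevich, Extragradient method for finding saddle points and other problems, \emph{Matekon} 13 (1977), no.~4, 35--49.

\bibitem{Lassonde} M.~Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363.

\bibitem{Minty1} G.~J.~Minty, On the simultaneous solution of a certain system of linear inequalities, \emph{Proc. Amer. Math. Soc.} 13 (1962), 11--12.

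\bibitem{Minty2} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Mishchenko} K.~Mishchenko, D.~Kovalev, E.~Shulgin, P.~Richt\'arik and Y.~Malitsky, Revisiting stochastic extragradient, AISTATS 2020, arXiv:1905.11373.

\bibitem{Nikaido} H.~Nikaid\^o, On a method of proof for the minimax theorem, \emph{Proc. Amer. Math. Soc.} 10 (1959), 205--212.

\bibitem{Polyak} R.~A.~Polyak, Finding nonlinear production--consumption equilibrium, arXiv:2204.04496.

\bibitem{Tseng} P.~Tseng, On linear convergence of iterative methods for the variational inequality problem, \emph{J. Comput. Appl. Math.} 60 (1995), 237--252.

\end{thebibliography}
\end{document}
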